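\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage}
\newcommand{\cC}{{\cal C}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cN}{{\cal N}}
\newcommand{\one}{{\bf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\Large\textbf{Quantum noise leaves only the natural bounds\\
on the effectiveness of drugs\\ in trials with scattered choices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If patients ignore the advice they get in a randomized trial, the effect of
a drug can only be bounded. Janzing and Beth observed that the simplest
bounds, called natural, remain true for quantum latent factors, while
the better classical ones fail. We ask whether anything beyond the natural
bounds is left in trials with more treatments. For all finite numbers of
arms, treatments and outcomes, every facet inequality that classically
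relates the data to the outcome probabilities under enforced treatments is
either natural or violated by every pure entangled state. If the outcome is
binary and no treatment is chosen by more than $2\%$ of any arm, more is
true: {\it all} data have a quantum explanation, and {\it every} average
causal effect allowed by the natural bounds occurs. This holds for any
number of arms, although such data can classically determine the effect
exactly. The explanation uses a free product of finite groups. Finite
dimensions suffice if all observed probabilities are positive and the
stated inequalities are strict.

No physiological mechanism is proposed. The results say which inferences
need the assumption that latent factors are classical.
\end{abstract}

\section{The problem of noncompliance with many treatments}

A patient who is advised to take a drug has more options than to obey or
to refuse. She may take part of the dose, or one of many other remedies.
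Her choice and her recovery can have a common cause that nobody observes.
The trial therefore does not reveal how many patients would recover if all
of them received the same treatment.

One conclusion is safe. If a tenth of some arm took the drug and
recovered, then at least a tenth would recover if everybody took it. This
reasoning gives the {\it natural bounds} of Robins and Manski
\cite{Robins,Manski}. A more ambitious statistician assumes that each
patient carries a definite response to every treatment at once. This gives
better bounds, found by Balke and Pearl \cite{BP} for binary variables and
characterized in \cite{Song} for all finite alphabets.

Janzing and Beth \cite{JB} examined the binary trial with a quantum common
cause. Four of the eight lower bounds of Balke and Pearl are natural ones,
and these stay true. The other four are violated by a singlet. Two
questions suggest themselves. Does the dividing line run at the same place
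in every trial? And can the surviving bounds always be improved by new,
perhaps nonlinear, quantum bounds?

Later work has dealt with particular inequalities and families. Pearl's
test of the model \cite{Pearl} holds for quantum causes \cite{HLP}, whereas
other tests do not \cite{Chaves,VH}. Gachechiladze, Miklin and Chaves
\cite{GMC} showed that in the binary trial every pure entangled state
violates a classical bound. They also found a nonlinear quantum bound that
improves on the natural ones. Poderini et al.\ \cite{Pod} determined all
facet inequalities between observed and interventional probabilities for
binary treatment and outcome, and found the non-natural ones to be violated.
The analogue of our first question for Bell inequalities is due to Gill.
It has a positive answer for correlation inequalities \cite{ECW}, for a
relaxation of quantum theory \cite{Ram}, and for a restricted class of
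bipartite scenarios \cite{Gen}. With two treatments our classical polytope
is a Bell polytope, so this special case may overlap with \cite{Gen}.

In Section~\ref{facets} we answer the first question affirmatively for all
finite alphabets, for the facet inequalities between the data and the full
list of interventional probabilities. Section~\ref{scatter} contains the
main result, a negative answer to the second question. If the choices are
sufficiently scattered, the natural bounds on the effect of a drug are
exactly the optimal quantum bounds. In particular, no such data can refute
the quantum model. Classically, the impossibility of refuting the model
is known for {\it continuous} treatments, as conjectured by Pearl and
proved by Gunsilius \cite{Gun}. Here it sets in at a fixed finite
resolution, where the classical model can still be highly informative.

\section{The natural and the classical inequalities}

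The advice $z$ (the arm), the treatment taken $x$ and the outcome $y$ range
over finite sets. There are at least two treatments and $d\geq2$ outcomes.
The {\it data} are the probabilities $P(x,y|z)$, which we assume to be known
exactly. The unknown quantities are
\[
r(y|x):=P(y|\hbox{ do }x)\,.
\]
Interiors and facets refer to the affine space of all normalized arrays
$(P,r)$, or of all normalized $P$ when we speak of data alone.

The {\it natural inequalities}
\begin{equation}\label{nat}
0\leq P(x,y|z)\leq r(y|x)
\end{equation}
define a polytope $\cN$. For $d=2$, let $y=1$ mean recovery. The average
causal effect of a drug $x_1$ against a control $x_0$ is
$ACE:=r(1|x_1)-r(1|x_0)$, and (\ref{nat}) yields the natural bounds
\begin{equation}\label{natACE}
\begin{split}
ACE&\geq \max_zP(x_1,1|z)+\max_zP(x_0,0|z)-1\,,\\
ACE&\leq 1-\max_zP(x_1,0|z)-\max_zP(x_0,1|z)\,.
\end{split}
\end{equation}

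Classically, each patient has a {\it type} $(\alpha,\beta)$. She takes
$\alpha_z$ in arm $z$ and responds to treatment $x$ with $\beta_x$.
Mixtures of types form a polytope $\cC\subseteq\cN$. On a type, the linear
functional
\begin{equation}\label{F}
F(P,r)=\sum_{x,y,z}W_z(x,y)P(x,y|z)+\sum_{x,y}g(x,y)\,r(y|x)
\end{equation}
has the value
$\sum_zW_z(\alpha_z,\beta_{\alpha_z})+\sum_xg(x,\beta_x)$.
Suppose that $F$ is constant on $\cC$. Changing one $\alpha_z$ shows that
each $W_z$ is constant, and changing one $\beta_x$ then shows the same for
each $g(x,\cdot)$. Hence $\cC$ has full dimension.

\section{Quantum model of decision and response}

We make the following assumptions.
\begin{enumerate}
\item The latent factors are described by a state $\rho$ on a unital
$C^*$-algebra. The advice is independent of them.
\item The decision in arm $z$ is a POVM $(a_{x|z})_x$, that is, a family of
positive operators with sum $\one$.
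\item The response to treatment $x$ is a POVM $(m_{y|x})_y$.
\item Every $a_{x|z}$ commutes with every $m_{y|x'}$.
\end{enumerate}
Such a model produces
\[
P(x,y|z)=\rho(a_{x|z}m_{y|x})\,,\qquad r(y|x)=\rho(m_{y|x})\,.
\]
The set $\cQ$ of these pairs satisfies $\cC\subseteq\cQ\subseteq\cN$,
because $0\leq a_{x|z}m_{y|x}\leq m_{y|x}$.

This is a special case of the sequential model in \cite{JB}: store the
advice in a classical register and let the decision act by
$b\mapsto a_{x|z}^{1/2}\,b\,a_{x|z}^{1/2}$. That model only requires the
probabilities $r(y|x)$ to be independent of the advice, a condition under
which even commutative algebras give more than $\cC$. Assumption 4 ensures
that every violation below is a quantum effect.

For a pure entangled state $\psi$, let $\cQ_\psi\subseteq\cQ$ be the convex
hull of the points obtained when decisions are measurements on one half of
$\psi$ and responses are measurements on the other. It contains $\cC$.

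\section{Violation of all other facet inequalities}
\label{facets}

\begin{theorem}\label{T1}
Let $\psi$ be any pure entangled state.
\begin{enumerate}
\item[(a)] Every point of $\cC$ that satisfies (\ref{nat}) strictly is an
interior point of $\cQ_\psi$.
\item[(b)] Every facet inequality of $\cC$ is one of (\ref{nat}) or is
violated by measurements on $\psi$.
\item[(c)] Let $P$ be in the interior of the set of classical data. If the
classical model excludes some $r$ that (\ref{nat}) allows, then
$\cQ_\psi$ contains a point with the same data $P$ and a classically
excluded $r$.
\end{enumerate}
\end{theorem}

We look for two optimal types that are indifferent between the same two
treatments, and superpose them.

\begin{lemma}\label{L1}
Let the functional (\ref{F}) attain its maximum over $\cC$ at $(P,r)$.
Suppose that for some arm $z$ the function $W_z$ is not constant and
$0<P(x,y|z)<r(y|x)$ for all $x,y$. Then $F$ takes a larger value on
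$\cQ_\psi$.
\end{lemma}

Write $(P,r)$ as a mixture of types. Each type that occurs maximizes $F$,
so its choice $\alpha_z$ maximizes $W_z(\xi,\beta_\xi)$ over the treatments
$\xi$.

Let $W_z$ be maximal at $(x,y)$. Since $P(x,y|z)<r(y|x)$, some type
$(\alpha,\beta)$ with $\beta_x=y$ and $x':=\alpha_z\neq x$ occurs. Its
choice is optimal, so
\[
W_z(x,\beta_x)=W_z(x',\beta_{x'})=\max W_z\,.
\]
Since $P(\cdot,\cdot|z)>0$, there also occurs a type $(\alpha',\beta')$
that in arm $z$ produces a pair at which $W_z$ is minimal. Its choice is
optimal too, so $W_z(\xi,\beta'_\xi)=\min W_z$ for {\it all} $\xi$.
Both types therefore remain maximizers if their choice in arm $z$ is
replaced by $x$ or by $x'$.

Take a Schmidt decomposition
$\psi=\sum_i\sqrt{\lambda_i}\,|i\rangle|i\rangle$ with
$\lambda_1,\lambda_2>0$. As a rule, both halves are measured in the Schmidt
basis. On the result $2$ they act according to $(\alpha',\beta')$, and on
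all other results according to $(\alpha,\beta)$. We make two exceptions.
In arm $z$ the patient tests the vector $(|1\rangle+|2\rangle)/\sqrt2$. She
takes $x$ if the test succeeds and $x'$ otherwise. In the response to $x$,
the basis vectors $|1\rangle,|2\rangle$ are replaced by
\[
\cos\theta\,|1\rangle+\sin\theta\,|2\rangle\,,\qquad
-\sin\theta\,|1\rangle+\cos\theta\,|2\rangle\,.
\]
For $\theta=0$ all responses are diagonal, and the statistics are those of a
mixture of maximizing types. For general $\theta$, the probability of
$(x,\beta_x)$ in arm $z$ is
\[
\tfrac12\big(\sqrt{\lambda_1}\cos\theta+\sqrt{\lambda_2}\sin\theta\big)^2,
\]
and that of $(x,\beta'_x)$ is its complement in $(\lambda_1+\lambda_2)/2$.
All other entries of $(P,r)$ are affine functions of $\sin^2\theta$. Thus
$F$ changes by
\[
(\max W_z-\min W_z)\sqrt{\lambda_1\lambda_2}\;\theta+O(\theta^2)\,,
\]
which is positive for small $\theta>0$. This proves the lemma.

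For (a), suppose that the point is not interior to the convex set
$\cQ_\psi$. Then it maximizes a nonconstant $F$ over $\cQ_\psi$, and hence
over $\cC$. By the lemma all $W_z$ are constant. All $r(y|x)$ are positive
at the point, and $\cC$ contains points with arbitrary $r$, so maximality
forces each $g(x,\cdot)$ to be constant. This is a contradiction.

For (b), a facet that meets the interior of $\cN$ is violated by (a). Any
other facet is covered by the finitely many hyperplanes bounding $\cN$.
It therefore lies in one of them, and its inequality is natural.

For (c), there is an $r^0$ such that $(P,r^0)$ is interior to $\cC$, since
a linear surjection maps the interior of a polytope onto the interior of
its image. Let $(P,r^1)\in\cN\setminus\cC$. The segment from $(P,r^0)$ to
$(P,r^1)$ leaves $\cC$ at an interior point of $\cN$. By (a) it stays in
$\cQ_\psi$ a little longer. The theorem is proved.

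Part (c) concerns the whole list $r$. For the single number $ACE$ the lemma
gives a weaker statement. Let $P$ be as in (c), with sharp classical lower
bound $L$. Call an arm {\it redundant} if it attains none of the maxima
$\max_zP(x,y|z)$. {\it If deleting the redundant arms lowers the classical
bound, then some point of $\cQ_\psi$ with data $P$ has $ACE<L$.}
Suppose that there is no such point. Since $P$ is interior, a supporting
hyperplane gives an affine function $\ell$ of the data with $ACE\geq\ell$
on $\cQ_\psi$ and $\ell(P)=L$. By the lemma, $\ell$ does not depend on the
redundant arms. Every classical model of the other arms extends to all
arms, and so has $ACE\geq L$. We do not know whether, for interior data,
every classical improvement on (\ref{natACE}) is violated.

\section{The natural bounds are optimal for scattered choices}
\label{scatter}

The violations above may be small, and they leave room for quantum bounds
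between the classical and the natural ones. We now remove this room. Put
\[
k:=48\quad\hbox{for }d=2\,,\qquad k:=64d^2\quad\hbox{for }d>2\,.
\]

\begin{theorem}\label{T2}
Let $P$ be any data. Divide the treatments into a set $T$ and a nonempty
set $S$, and suppose that
\begin{equation}\label{hyp}
\sum_{x\in T}\sum_y\max_zP(x,y|z)\leq1\,,\qquad
P(x|z)\leq\frac{P(S|z)}{k}\quad\hbox{for all $x\in S$ and all $z$.}
\end{equation}
For $x\in T$, prescribe arbitrary distributions $r(\cdot|x)$ that obey
(\ref{nat}). Then some quantum model has the data $P$ and these
distributions.
\end{theorem}

If $T$ consists of a single drug, the first condition is just Pearl's test
\cite{Pearl}. The second says that those who do not take the drug scatter
over many alternatives. If
\begin{equation}\label{rare}
P(x|z)\leq\frac1{k+2}\qquad\hbox{for all }x,z\,,
\end{equation}
then (\ref{hyp}) holds for every pair $T=\{x_0,x_1\}$. Indeed, the first sum
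is at most $2d/(k+2)$, and $P(S|z)\geq k/(k+2)$. For $d=2$ we obtain the
statement of the abstract: {\it if no treatment is chosen by more than
$2\%$ of any arm, the quantum values of $ACE$ fill exactly the interval
(\ref{natACE}).} This interval then contains $[-0.96,\,0.96]$.

The proof needs a decision that finds, without any error, a treatment with
a prescribed outcome. With independent classical responses this fails for
the rare patient whose responses are all unsuitable. With {\it freely}
independent responses it succeeds.

Let $\Gamma=H_1*\dots*H_k$ be the free product of $k$ cyclic groups of
order $d$, with unit $e$. It acts on $\ell^2(\Gamma)$ by left
multiplication and generates the algebra $C^*_r(\Gamma)$. The trace
$\tau(a)=\langle\delta_e,a\delta_e\rangle$ is faithful, and each $a$ is
determined by its coefficients, the entries of $a\delta_e$. Define the
projections $p_i:=\frac1d\sum_{h\in H_i}h$.

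\begin{lemma}\label{L2}
There are $A_1,\dots,A_k\in C^*_r(\Gamma)$ with
\[
A_i\geq0\,,\qquad A_i=p_iA_ip_i\,,\qquad\sum_iA_i=\one\,,\qquad
\tau(A_i)=1/k\,.
\]
\end{lemma}

We first solve the linear conditions and then prove positivity. Every
$u\neq e$ is a unique reduced word of length $|u|$. Its letters are
nontrivial elements of the factors, and neighbouring letters come from
different factors. Let $[u]_i$ be the word that remains when the first
letter is deleted if it lies in $H_i$, and likewise the last. Define
$b(e):=1$ and $b(u):=-1/(k-1)$ for $|u|=1$. For a longer word that begins
in $H_i$ and ends in $H_j$, put
\[
b(u):=-\frac{b([u]_i)+b([u]_j)}{k-2}\quad(i\neq j)\,,\qquad
b(u):=-\frac{b([u]_i)}{k-1}\quad(i=j)\,.
\]
Then $b(u^{-1})=b(u)$. Since $[u]_l=u$ for all other indices $l$, we have
\begin{equation}\label{lin}
\sum_{l=1}^kb([u]_l)=k\,\delta_{u,e}\,.
\end{equation}

Next we estimate $\nu_n^2:=\sum_{|u|=n}b(u)^2$. We have
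$\nu_1=\sqrt{k(d-1)}/(k-1)$. A nonempty word can be extended at a given end
in $(k-1)(d-1)$ ways. It can be extended at both ends, by letters of one
factor, in at most $(k-1)(d-1)^2$ ways. Hence for $n\geq2$
\[
\nu_n^2\leq s\,\nu_{n-1}^2+t\,\nu_{n-2}^2\,,\qquad
s:=\frac{4(k-1)(d-1)}{(k-2)^2}\,,\quad t:=\frac{(d-1)^2}{k-1}\,,
\]
where the last term is absent for $n=2$. If $sq^2+t\leq q^4$, induction
gives
\begin{equation}\label{decay}
\nu_n\leq\nu_1q^{n-1}\,.
\end{equation}
For $d=2$ we have $s<0.089$ and $t<0.0213$, so $q=0.45$ works. For $d>2$ we
have $s\leq1/32$ and $t\leq1/64$, so $q=0.4$ works.

To pass to operator norms we use the method of Haagerup \cite{Haa}; see
\cite{RX} for its general form for free products. Let $D_i$ be the set of
nonempty words that neither begin nor end in $H_i$. Let $f$ be supported on
the words of length $n$ in $D_i$, and put $\hat f:=\sum_uf(u)u$. We claim
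that
\begin{equation}\label{haag}
d\,\|p_i\hat fp_i\|\leq c_n\|f\|_2\,,\qquad
c_n:=2\sqrt d+n-1+n\sqrt{d-2}\,.
\end{equation}
When $u$ multiplies another word, some number $j$ of its letters cancel.
After that, either the remainders are joined, or two letters of one factor
merge into a nontrivial letter. This splits $\hat f$ into
$\sum_{j=0}^nK_j+\sum_{j=0}^{n-1}K'_j$, where
\begin{align*}
(K_j\xi)(u_1v)&=\sum_{|u_2|=j}f(u_1u_2)\,\xi(u_2^{-1}v)\,,
&|u_1|&=n-j\,,\\
(K'_j\xi)(u_1h''v)&=\sum_{|u_2|=j}\ \sum_{hh'=h''}
f(u_1hu_2)\,\xi(u_2^{-1}h'v)\,,&|u_1|&=n-j-1\,.
\end{align*}
Here $h,h',h''$ are letters of one factor, and the sums contain only terms
whose arguments are reduced as written. Apply the Cauchy--Schwarz
inequality to each entry and sum over the output words. This gives
$\|K_j\|\leq\|f\|_2$. It also gives $\|K'_j\|\leq\sqrt{d-2}\,\|f\|_2$,
because each $h'$ occurs for $d-2$ values of $h''$.

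Let $E$ project onto the span of the words, including $e$, that do not
begin in $H_i$. Then $Ep_iE=E/d$, so $\|p_iE\|=\|Ep_i\|=d^{-1/2}$. Since
$f$ is supported in $D_i$, we have $K_j=EK_j$ for $j<n$, $K_j=K_jE$ for
$j>0$, and $K'_j=EK'_jE$ for all $j$. Compression by $p_i$ therefore gains
a factor $d^{-1/2}$ for $K_0$ and $K_n$, and a factor $d^{-1}$ for all
other terms. This proves (\ref{haag}).

Now define, summing in order of length,
\[
B_i:=d\sum_{w\in D_i}b(w)\,p_iwp_i\,,\qquad A_i:=\frac dk\,(p_i+B_i)\,.
\]
By (\ref{decay}) and (\ref{haag}) the series converges in norm, and
$\|B_i\|\leq\nu_1\sum_{n\geq1}c_nq^{n-1}$. For $d=2$ this bound is
\[
\frac{\sqrt{48}}{47}\Big(\frac{2\sqrt2}{0.55}+\frac{0.45}{0.55^2}\Big)
<0.98\,.
\]
For $d>2$ we use $c_n\leq(2n+1)\sqrt d$ and $\nu_1\sqrt d\leq1/8$, and obtain
\[
\|B_i\|\leq\frac18\Big(\frac2{0.6^2}+\frac1{0.6}\Big)<0.91\,.
\]
As $B_i$ is self-adjoint and equals $p_iB_ip_i$, it follows that
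$A_i=p_iA_ip_i\geq0$. Every word outside $H_i$ has a unique form $hwh'$
with $h,h'\in H_i$ and $w\in D_i$. Hence the coefficient of $u$ in $A_i$ is
$b([u]_i)/k$. This gives $\tau(A_i)=1/k$, and (\ref{lin}) gives
$\sum_iA_i=\one$. The lemma is proved.

We turn to the theorem. Take one cyclic factor with generator $\gamma_x$
for each $x\in S$, and let $\Gamma_S$ be their free product. Label the
outcomes by $0,\dots,d-1$. The response to $x$ will be measured by the
spectral projections
\[
\Pi_{x,y}:=\frac1d\sum_{j=0}^{d-1}\omega^{-jy}\gamma_x^j\,,\qquad
\omega:=\exp(2\pi\sqrt{-1}/d)\,.
\]
Choose a set $I\subseteq S$ of $k$ treatments and an outcome $y_x$ for each
of them. The substitution $\gamma_x\mapsto\omega^{-y_x}\gamma_x$ multiplies
words by a character, so it is a trace-preserving automorphism. It maps
$\Pi_{x,0}$ to $\Pi_{x,y_x}$. Lemma~\ref{L2}, applied to the factors in $I$,
thus yields a POVM for which $\tau(A_x\Pi_{x,y})$ is the uniform
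distribution on the $k$ pairs $(x,y_x)$.

Every distribution $p(x,y)$ with $x\in S$ and marginals $p(x)\leq1/k$ is a
mixture of such uniform distributions. Indeed, the vector $(kp(x))_x$ has
entries in $[0,1]$ and sum $k$, so it is a mixture of indicator vectors of
$k$-element sets. Given the set, draw the $y_x$ independently from
$p(y|x)$. By the second condition in (\ref{hyp}), we can therefore find for
each arm a POVM $(A_{x|z})_{x\in S}$ with
\[
P(S|z)\,\tau(A_{x|z}\Pi_{x,y})=P(x,y|z)\,.
\]
(If $P(S|z)=0$, any POVM will do.) Let $\Pi_{x,y}$ act on
$\ell^2(\Gamma_S)$ by left multiplication and $A_{x|z}$ by right
multiplication. These are commuting POVMs, and in the state $\delta_e$
their joint probabilities are $\tau(A_{x|z}\Pi_{x,y})$.

The treatments in $T$ need only an independent classical variable, uniform
on $[0,1]$. By the first condition in (\ref{hyp}), there are disjoint
intervals $U_{x,y}$ of lengths $\max_zP(x,y|z)$, for $x\in T$ and all $y$.
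For each $x\in T$, use (\ref{nat}) to enlarge the sets $U_{x,y}$ to a
partition of $[0,1]$ with measures $r(y|x)$. This partition determines the
response to $x$. In arm $z$, the patient takes $x$ on a subinterval of
$U_{x,y}$ of length $P(x,y|z)$, for each $y$. On the remaining set, which
has measure $P(S|z)$, she decides by measuring $(A_{x|z})_{x\in S}$. This
model has the required data and distributions, and the theorem is proved.

Nothing similar holds classically. Consider a drug $x_1$, a control $x_0$
and $49$ other remedies $w_i$. The arms are the pairs $(j,\sigma)$ with
$j\in\{0,1\}$ and $\sigma\in\{0,1\}^{49}$. In arm $(j,\sigma)$, let $(x,y)$
be uniform on the $50$ pairs $(x_j,j)$ and $(w_i,\sigma_i)$.

These data have a classical model. Let $\beta_{x_j}=j$, and let the
$\beta_{w_i}$ be independent fair bits. If no $\beta_{w_i}$ matches
$\sigma_i$, which has probability $2^{-49}$, the patient takes $x_j$.
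Otherwise she takes $x_j$ with the probability that brings its total to
$1/50$, and else a uniformly chosen matching remedy. Moreover, every
classical model has $ACE=1$. A type with $\beta_{x_j}\neq j$ would produce
a pair of probability zero in the arm with $\sigma_i=1-\beta_{w_i}$ for all
$i$. Yet by Theorem~\ref{T2} the quantum values of $ACE$ fill $[-0.96,\,1]$.

\section{Some stronger conclusions remain true}

The assumptions on the data cannot simply be dropped. Take the binary trial
with
\[
P(x_1,1|z)=P(x_0,z|z)=\tfrac12\,,\qquad z=0,1\,.
\]
It has a classical model: $\beta_{x_1}=1$, the bit $\beta_{x_0}$ is fair,
and the patient takes $x_0$ exactly when $\beta_{x_0}=z$. The natural
inequalities fix $r(1|x_0)=1/2$ and allow every $ACE\in[0,1/2]$.

Consider any quantum model, and represent its state by a vector $\Omega$.
A positive operator with expectation zero annihilates $\Omega$. Hence
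$a_{x_1|z}m_{0|x_1}\Omega=0$ and $a_{x_0|z}m_{1-z|x_0}\Omega=0$, and so
\[
\langle m_{1-z|x_0}\Omega,\,m_{0|x_1}\Omega\rangle
=\langle m_{1-z|x_0}\Omega,\,a_{x_0|z}m_{0|x_1}\Omega\rangle=0\,.
\]
Summing over $z$ gives $r(0|x_1)=0$, that is, $ACE=1/2$. Related estimates
appear in \cite{GMC} and \cite[Lemma 2]{FW}. Thus Theorem~\ref{T1}(c) can
fail for boundary data, and the threshold of $2\%$ cannot be raised to
$50\%$. We have not determined its best value.

\section{No infinite-dimensional entanglement required}

The model of Section~\ref{scatter} is infinite-dimensional. This can be
avoided away from the boundary.

\begin{theorem}\label{T3}
Let $P$ satisfy (\ref{rare}) strictly. Let $r(\cdot|x_0)$ and
$r(\cdot|x_1)$ be distributions, and suppose that $P>0$ and that
(\ref{nat}) is strict for $x_0$ and $x_1$. Then the data and these two
distributions arise from local measurements on a finite-dimensional
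bipartite state.
\end{theorem}

We first approximate the model. Replace each $A_{x|z}^{1/2}$ by a finite
linear combination $V_{x|z}$ of group elements that is close in norm, and
put $\Sigma_z:=\sum_xV_{x|z}^*V_{x|z}$. Then
$\tau((\Sigma_z-\one)^2)\leq\epsilon^2$ with $\epsilon$ as small as we
like. A free product of finite groups is residually finite \cite{Gru}:
any finite set of nontrivial elements stays nontrivial in some finite
quotient. In the regular representation of a suitable quotient, the
normalized trace therefore agrees with $\tau$ on $(\Sigma_z-\one)^2$,
on $\Pi_{x,y}$ and on $V_{x|z}^*V_{x|z}\Pi_{x,y}$.

In this representation put $R_z:=\max(\Sigma_z,1)^{-1/2}$. The positive
matrices $R_zV_{x|z}^*V_{x|z}R_z$ sum to $\min(\Sigma_z,1)$. Add the
deficit, whose normalized trace is at most $\epsilon$, to one of them to
obtain a POVM. In the normalized Hilbert--Schmidt norm,
\[
\|V_{x|z}R_z-V_{x|z}\|_2^2\leq\tau\big(\Sigma_z(\one-R_z)^2\big)
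\leq\epsilon^2,
\]
so all probabilities change by $O(\epsilon)$. They are realized on a
maximally entangled state by transposing the decision POVM. The classical
variable needs only finitely many values.

The triples $(P,r(\cdot|x_0),r(\cdot|x_1))$ of finite-dimensional models
form a convex set. We have shown that its closure contains the open set
described in the theorem. A convex set in finite dimensions contains the
interior of its closure, and the theorem follows.

The construction also says something about communication. Suppose that $N$
of $2N$ boxes, chosen at random, contain a treasure. Alice knows which, and
sends Bob a message before he opens a box. Take $48$ free cyclic factors of
order $2N$. For the set $J$ of good boxes, the operators
$2\sum_{y\in J}\Pi_{i,y}-\one$ are freely independent self-adjoint
unitaries of trace zero. As $\tau$ is faithful, they generate a copy of the
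algebra of Lemma~\ref{L2} for $d=2$. Alice measures $(A_i)_i$ and sends
$i$. Bob measures $(\Pi_{i,y})_y$ and always finds a treasure. By the
approximation above, finite maximally entangled states make the error
arbitrarily small. With shared randomness and at most $N$ messages, the
error is at least $1/\binom{2N}{N}$, since every deterministic strategy
misses some $J$. So no fixed number of classical messages can replace $48$
messages assisted by entanglement. This refutes the suggestion of Frenkel
and Weiner \cite{FW} that $n^2$ messages can always replace $n$ assisted
ones. Unbounded advantages were known for general no-signalling resources
\cite{CLMW}, and for entanglement in a game where the players may abort
\cite{PJO}.

There is no reason to expect free products in a patient's nervous system.
But for scattered choices, any conclusion about a drug that goes beyond the
natural bounds rests on more than randomization and the absence of a direct
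effect of the advice. It needs a further assumption, such as the classical
nature of the latent factors.

\end{document}
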